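# Amortized Computational Limits of LoRA: Only the Adapter Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** All LoRA gradients taken on a given input share one frozen attention matrix. We determine how much this sharing can save. Consider a batch of rank-$r$ adapters on one attention head of length $L$, with bottleneck activations bounded by $\Gamma$, and put $\kappa=r\log(1+\Gamma^2)$. We impose no norm condition on the frozen attention scores. The amortized cost of a gradient, at inverse-polynomial accuracy, has three phases. If $\kappa=o(\log L)$, it tends to almost linear as the batch grows. If $\kappa=O(\log L)$, it is truly subquadratic. If $\kappa=\omega(\log L)$, it stays quadratic for every polynomial batch size, assuming the 3-Orthogonal Vectors hypothesis. In particular, with no norm bounds at all, constant rank is truly subquadratic and superconstant rank is not. In the first phase, freezing the key-side factors also makes sequential training almost linear per step after one quadratic preprocessing pass.

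## 1 Introduction

Low-Rank Adaptation (LoRA) [HSW+22] freezes a pretrained weight $W^\star$ and trains a rank-$r$ correction $BA$. Hu, Su, Kuo, Song and Liu [HSK+25] study the cost of one LoRA gradient for an attention head. They give an almost linear algorithm when certain norms are small, and a conditional quadratic lower bound when they are large.

Neither result gains anything from the two features that define LoRA. The algorithm needs the whole weight $W^\star+BA$ to produce small scores, and then works equally well at full rank. The lower bound concerns a single gradient, for which it does not matter that $W^\star$ is frozen. Yet training runs, hyperparameter sweeps and ensembles take many gradients on the same frozen model. We study the total cost of these gradients.

**Definition 1.1 (LoRA Loss).** A *frozen head* consists of matrices $X^{(Q)},X^{(K)},X^{(V)},Y\in\mathbb R^{L\times d}$, with rows $x_i,k_j,\xi_j,y_i$, and weights $W_Q^\star,W_K^\star,W_V^\star\in\mathbb R^{d\times d}$. An *adapter* consists of $B_\mu\in\mathbb R^{d\times r}$ and $A_\mu\in\mathbb R^{r\times d}$ for $\mu=Q,K,V$. With $W_\mu=W^\star_\mu+B_\mu A_\mu$, define
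$$z_{ij}=x_i^\top W_QW_K^\top k_j,\qquad f_{ij}=\frac{e^{z_{ij}}}{\sum_{j'}e^{z_{ij'}}},\qquad \mathcal L=\tfrac12\|fX^{(V)}W_V-Y\|_F^2 .$$
The temperature and the LoRA scaling factor are absorbed into the matrices.

The scores split as $z_{ij}=s_{ij}+\langle u_i,v_j\rangle$. Here $s_{ij}=x_i^\top W_Q^\star W_K^{\star\top}k_j$ is frozen, and
$$u_i=(B_Q^\top x_i,\;A_KW_Q^\top x_i),\qquad v_j=(A_QW_K^{\star\top}k_j,\;B_K^\top k_j)\tag{1.1}$$
are the *bottleneck activations*, which lie in $\mathbb R^{2r}$.

**Definition 1.2 (Capacity).** An adapter has *amplitude* at most $\Gamma$ if $\|u_i\|_\infty,\|v_j\|_\infty\le\Gamma$ for all $i,j$. The associated *capacity* is $\kappa=r\log(1+\Gamma^2)$.

**Question 1.** Can the quadratic cost of a large frozen weight be shared among many gradients?

**Question 2.** If so, for exactly which ranks and adapter norms?

**Problem 1 (Batched LoRA Gradient Computation, $\mathsf{BLoRAGC}(L,d,r,\Gamma,T)$).** Fix a constant $b$. The input is a frozen head and $T$ adapters of rank $r$ and amplitude at most $\Gamma$. All input numbers are multiples of $2^{-\lceil b\log_2L\rceil}$ of magnitude at most $L^b$. For every adapter, output all $\partial\mathcal L/\partial A_\mu$ and $\partial\mathcal L/\partial B_\mu$ with entrywise error at most $L^{-b}$.

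Throughout, $d=L^{o(1)}$, $r=O(\log L)$, $\Gamma\le L^{O(1)}$, and $T=\lceil L^\tau\rceil$ for a constant $\tau>0$.

**Contributions.** We answer both questions in terms of the capacity alone.

**Theorem 1.1 (Informal Version of Theorems 3.1, 4.1 and 5.1).** For arbitrary frozen heads, the time per adapter is

- at most $L^{1+1/(4\tau)+o(1)}$, if $\kappa=o(\log L)$ and $\tau\ge1/2$;
- at most $L^{2-\Omega(1)}$, if $\kappa=O(\log L)$, for every $\tau>0$;
- at least $L^{2-o(1)}$, if $\kappa=\omega(\log L)$, for every $\tau>0$, under the 3-OV hypothesis.

In the first phase, $\sqrt L$ gradients cost essentially as much as one. The theorem specializes as follows.

| Regime | Almost linear as $\tau\to\infty$ | Truly subquadratic | Quadratic under 3-OV |
|---|---|---|---|
| no norm bound | | $r=O(1)$ | $r=\omega(1)$ |
| $\Gamma=(\log L)^{\Theta(1)}$ | $r=o\big(\frac{\log L}{\log\log L}\big)$ | $r=O\big(\frac{\log L}{\log\log L}\big)$ | $r=\omega\big(\frac{\log L}{\log\log L}\big)$ |
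| $r=\Theta(\log L)$ | $\Gamma=o(1)$ | $\Gamma=O(1)$ | $\Gamma=\omega(1)$ |

The last row is the familiar $\sqrt{\log L}$ threshold of [AS23], after absorbing their temperature $1/d$ with $d=\Theta(\log L)$. It now constrains only the adapter. To our knowledge, no truly subquadratic time per gradient was known for unrestricted frozen weights, even with $r=1$ and $d=\Theta(\log L)$. Theorem 3.2 also covers adaptively chosen adapters in two cases.

**Organization.** Section 2 collects tools. Sections 3 and 4 give the algorithms, Section 5 the lower bound, and Section 6 concluding remarks. Related works are in Appendix A, followed by the deferred proofs.

**Notations.** Logarithms are natural unless marked. We write $[n]=\{1,\dots,n\}$ and $\odot$ for the entrywise product. $\widetilde O$ hides polylogarithmic factors. We set $R=2r\Gamma^2$, so that $|\langle u_i,v_j\rangle|\le R$. Time is measured on a word RAM, and $L$ is sufficiently large.

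## 2 Preliminaries and Problem Setup

**From Gradients to Matrix–Vector Products.** Let $\mathcal W$ consist of the $(d+1)^2$ entrywise products of a column of $[\mathbf 1,X^{(V)}]$ with a column of $[\mathbf 1,X^{(K)}]$. These vectors do not depend on the adapter. For a constant $b'$, call $H\in\mathbb R^{L\times L}$ a *proxy* if there are $\lambda_i>0$ with $\sum_j|H_{ij}/\lambda_i-f_{ij}|\le L^{-b'}$ for all $i$.

**Lemma 2.1 (Gradients from a Proxy).** If $b'$ is large enough in terms of $b$, the vectors $Hw$, $w\in\mathcal W$, of any proxy $H$ yield all gradients to error $L^{-b}$ in $L^{1+o(1)}$ time.

*Proof.* See Appendix B.1. ∎

Fix such a $b'$. The *frozen matrix* $M$ has entries $\exp(s_{ij}-\max_{j'}s_{ij'})$, rounded to within $e^{-2R}L^{-b'-2}$. They have $O(R+\log L)$ bits, however large the frozen scores are.

**Lemma 2.2 (Separating the Frozen Matrix).** Suppose each $E_{ij}$ approximates $e^{\langle u_i,v_j\rangle}$ with relative error at most $L^{-b'-1}$. Then $M\odot E$ is a proxy. If $E=UV^\top+S$, where $U,V$ have columns $U_a,V_a$, then
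$$(M\odot E)w=\sum_aU_a\odot M(V_a\odot w)+(M\odot S)w.\tag{2.1}$$

*Proof.* Take $\lambda_i=\sum_j\exp(z_{ij}-\max_{j'}s_{ij'})\ge e^{-R}$. In row $i$, rounding $M$ contributes total error at most $2e^{-R}L^{-b'-1}$. The error in $E$ contributes at most $\lambda_iL^{-b'-1}$. The sum is at most $\lambda_iL^{-b'}$. Identity (2.1) follows by expanding. ∎

**Algorithmic Tools.** Let $\omega(1,1,\tau)$ be the exponent of multiplying an $L\times L$ matrix by an $L\times L^\tau$ matrix.

**Fact 2.1.** We have $\omega(1,1,\tau)-\tau\to1$ as $\tau\to\infty$ [LR83]. For $\tau\ge1/2$, we have $\omega(1,1,\tau)\le\tau+1+1/(4\tau)$. The latter is due to Uznański and to Amanov, van den Berg and Zuiddam, extending OpenAI's bound $\omega\le9/4$; see [BG26, Theorem 2.2].

**Fact 2.2 ([BG26, Theorem 1.3]).** The $t$ triangles of an $N$-vertex graph can be listed in time $\widetilde O(N^{2.9994}+t)$.

**Trading Rank for Amplitude.** The next lemma explains why rank and amplitude enter only through $\kappa$. We use part (a) in an algorithm and part (b) in the lower bound.

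**Lemma 2.3 (Encodings).** There is an absolute constant $c$ such that the following hold for each fixed $\ell\ge2$.

(a) For every integer $W\ge2$ there are maps $\alpha,\beta:\{-W,\dots,W\}\to\{0,1\}^m$, with $m\le c\log^5\ell\cdot\log W$, such that the integer vector $\sum_{l=1}^\ell\alpha(a_l)\odot\beta(a'_l)$ determines $\sum_{l=1}^\ell a_la'_l$.

(b) For every large $m$ there is a map $\varphi:\{0,1\}^m\to\mathbb Z\cap[0,\ell^{cm}]$ such that $\sum_{l=1}^\ell\varphi(\mathbf x^l)\varphi(\mathbf y^l)\varphi(\mathbf z^l)$ determines the integer vector $\sum_{l=1}^\ell\mathbf x^l\odot\mathbf y^l\odot\mathbf z^l$.

Encoding and decoding take $W^{o(1)}$ time in (a) and $2^{o(m)}$ time in (b).

*Proof.* See Appendix B.2. ∎

## 3 Special Case: Sublogarithmic Capacity

We apply the polynomial method to the adapter's scores and keep the frozen matrix whole.

**Lemma 3.1 (Low-Rank Adapter Kernel).** For all $C,\eta>0$ there is $\gamma>0$ with the following property. Suppose $\rho\le C\log L$ and $\rho\log(1+R'/\rho)\le\gamma\log L$. Let $g\ge0$ be least with $R'^{\,g+1}/(g+1)!\le e^{-2R'}L^{-C}$. Then the expansion
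$$P_g(\langle u,v\rangle)=\sum_{|\alpha|\le g}\frac{u^\alpha v^\alpha}{\alpha!},\qquad u,v\in\mathbb R^\rho,$$
has at most $L^\eta$ terms. It approximates $e^{\langle u,v\rangle}$ with relative error at most $L^{-C}$ whenever $|\langle u,v\rangle|\le R'$.

*Proof.* See Appendix B.3. ∎

**Theorem 3.1 (Amortized Almost Linear Time).** If $\kappa=o(\log L)$, then $\mathsf{BLoRAGC}$ can be solved deterministically in total time $L^{\omega(1,1,\tau)+o(1)}$.

*Proof.* Apply Lemma 3.1 with $\rho=2r$ and $R'=R$, so that $\rho\log(1+R'/\rho)=2\kappa$. For each adapter we obtain $E=UV^\top$ as in Lemma 2.2, with $L^{o(1)}$ columns and $V_{j\alpha}=v_j^\alpha$. Both $g$ and $R\le2re^\kappa$ are $L^{o(1)}$, so all numbers have $L^{o(1)}$ bits.

Collect the vectors $V_\alpha\odot w$ of all adapters into one $L\times TL^{o(1)}$ matrix, and multiply it by $M$. Then (2.1) and Lemma 2.1 give the gradients. All other work takes $(L^2+TL)L^{o(1)}$ time. ∎

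**Theorem 3.2 (Sequential Training).** After $L^{2+o(1)}$ preprocessing time, the gradients at any adaptively chosen adapter can be computed to error $L^{-b}$ in $L^{1+o(1)}$ time, in each of these cases:

(a) $\kappa=o(\log L)$, and the key-side factors $A_Q,B_K$ are fixed in advance;

(b) $d=O(\log L)$, all factors are trained, and $|z_{ij}-s_{ij}|\le R'$ for a given bound $R'=o(\log L)$.

*Proof.* In case (a), the vectors $v_j$ in (1.1) never change. We therefore precompute all products $M(V_\alpha\odot w)$, and evaluate (2.1) at each step.

In case (b), factor $z_{ij}-s_{ij}$ with $v_j=k_j$ and $u_i=(W_QW_K^\top-W_Q^\star W_K^{\star\top})^\top x_i$ instead. Again $v_j$ is fixed, and $d\log(1+R'/d)\le R'$. The same argument applies with $\rho=d$ and with $R'$ in place of $R$. ∎

## 4 General Case: Logarithmic Capacity

When $\kappa=C\log L$ for a large constant $C$, the expansion in Lemma 3.1 can have more than $L$ terms. At constant rank, even one entry of $M$ can need more than $L$ bits.

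**Overview of Our Proof Strategy.**

- **Step 1.** For ranks above a constant, we encode the activations as bits and write the adapter kernel as low rank plus sparse.
- **Step 2.** For constant ranks, we sum only over the keys whose total score is near the row maximum.
- **Step 3.** We choose the cutoff so that the two cases cover every rank.

**Step 1.** Any function of short Boolean inner products has the required form.

**Lemma 4.1 (Low Rank Plus Sparse).** For every $\eta\in(0,1/2)$ and every sufficiently large perfect square $\ell$, there is $\delta_0>0$ with the following property. Let $m=\lceil\ell^{-7/8}\log L\rceil$. We are given strings $\mathbf x_i,\mathbf y_j\in(\{0,1\}^\ell)^m$ for $i,j\in[L]$, and a table $\Phi:\{0,\dots,\ell\}^m\to\mathbb Z$. Let $I(i,j)$ be the vector of the $m$ blockwise inner products of $\mathbf x_i$ and $\mathbf y_j$.

In expected $\widetilde O(L^{2-\delta_0})$ arithmetic operations, we can compute integer matrices $U,V$ with at most $L^\eta$ columns, and list the nonzero entries of a matrix $S$, such that with probability $1-L^{-\omega(1)}$,
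$$\Phi(I(i,j))=(UV^\top+S)_{ij}\quad\text{for all }i,j.$$
The numbers used are at most $O(\log^2L)$ bits longer than the values of $\Phi$.

*Proof.* See Appendix C.1. ∎

**Step 2.** The keys near the maximum are cut out by a halfspace that depends on both the query $i$ and the adapter $t$.

**Lemma 4.2 (Halfspace-Masked Product).** For every constant $n\ge2$ there is $\delta_1>0$ with the following property. For $i,j,t\in[N]$, let $s_{ij}\in\mathbb Z$, $v_{jt}\in\mathbb Z^{n-1}$ and $p_{it}\in\mathbb Z^n$ have $O(\log N)$ bits. Let $a_{ij},a'_{jt}$ be integers of polylogarithmic length. Then all $N^2$ sums
$$\sum_j\mathbf 1\big[\langle(s_{ij},v_{jt}),p_{it}\rangle>0\big]\,a_{ij}a'_{jt}$$
can be computed exactly in expected time $O(N^{3-\delta_1})$.

*Proof.* See Appendix C.2. ∎

**Step 3.** Together, the two lemmas cover the whole phase.

**Theorem 4.1 (Main Result: Amortized Truly Subquadratic Time).** For all $b,C,\tau>0$ there is $\delta>0$ such that, whenever $r,\kappa\le C\log L$, a randomized algorithm solves $\mathsf{BLoRAGC}$ with high probability in expected time $O(TL^{2-\delta})$.

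*Proof.* See Appendix C.3. ∎

Every input has amplitude $L^{O(1)}$. For constant $r$, Theorem 4.1 therefore needs no norm assumption.

## 5 Capacity-Based Phase Transition in Efficiency

The lower bound of [HSK+25] assumes SETH, which has since been reported false (see [BG26, Section 1.3]). We assume a weaker standard hypothesis, of which we know no refutation.

**Hypothesis 1 (3-OV).** For every $\epsilon>0$ there is $c_0$ such that no bounded-error algorithm solves the following problem in $O(n^{3-\epsilon})$ time. Given three sets of $n$ vectors in $\{0,1\}^{\lceil c_0\log n\rceil}$, decide whether some $\mathbf x,\mathbf y,\mathbf z$, one from each set, satisfy $\mathbf x\odot\mathbf y\odot\mathbf z=0$.

**Theorem 5.1 (No Amortization above the Threshold).** Let $r(L)$ and $\Gamma(L)$ be computable in $L^{o(1)}$ time, with $\kappa=\omega(\log L)$. Under Hypothesis 1, there are no constants $\tau,\delta>0$ for which $\mathsf{BLoRAGC}$ has a bounded-error $O(TL^{2-\delta})$-time algorithm. This holds with $b=17$, $d=r+1$, and only $W_Q$ adapted.

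*Proof Sketch.* The first two sets become queries and keys, and the third becomes the adapters. Lemma 2.3(b) compresses the vectors to fit the given rank and amplitude. One gradient entry, read at several temperatures, then detects orthogonal triples. The full proof is in Appendix D. ∎

**Remark 5.1 (Sharing Is Necessary).** The same construction shows that a single gradient with $r=\Gamma=1$ needs $L^{2-o(1)}$ time under the two-set OV hypothesis. The batching or preprocessing in Sections 3 and 4 therefore cannot be dropped.

## 6 Discussion and Concluding Remarks

For a single gradient, the frozen weights alone can force quadratic time. Over a batch, the threshold depends only on the adapter, and low rank gives a polynomial speedup that full fine-tuning does not have under 3-OV.

**Remark 6.1 (Checking a Training Run).** The recorded iterates of gradient descent form a batch. If all of them have small capacity, Theorem 3.1 checks every step of a long run in amortized almost linear time.

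**Remark 6.2 (Masks and Biases).** The algorithms treat $(s_{ij})$ as an arbitrary matrix. They therefore allow additive positional biases, and causal masks given by very negative scores.

**Limitations.** We treat one head with a fixed input, as in the first adapted layer. Theorems 3.1 and 4.1 need the adapters in advance. Sequential training outside the two cases of Theorem 3.2 is not settled here. The saving $\delta$ in Theorem 4.1 is very small, and we make no claim of practical speed.

# Appendix

## A Related Works

**Fine-Grained Complexity of Attention.** The closest work is [HSK+25], which builds on the polynomial method of [ACSS20, AS23, AS24]. These algorithms need small total scores. The algorithms of [GHS+25, HC26] allow large scores, but need the whole score matrix to have constant rank. We need neither condition on the frozen part. Lemma 2.1 is a version of the gradient-to-attention reduction in [GHS+25]. Identity (2.1) is the standard way to combine a low-rank kernel with a mask [CLC+22]; here the frozen attention matrix plays the role of the mask.

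**Sharing Work.** Saha, Xu, Ye and Yu [SXYY26] conditionally rule out savings across heads with unrelated weights. Our results locate where savings begin when the heads differ by adapters. Dynamic attention [BSZ24] handles single-entry updates to keys and values, whereas an adapter changes every score. Serving systems such as [SCL+24] share the frozen linear layers but still compute attention for each request. Freezing one factor was proposed in [ZZS+23] to save memory.

**Techniques.** Lemma 4.1 is a multivariate form of the sample-and-interpolate construction of Alman and Williams [AW15, AW17]. Lemma 4.2 combines geometric random sampling [Cla87] with the approach to $(\min,+)$ products through sparse triangle problems [CVX22, AV26, BG26].

Chinese-remainder dimension reduction is due to Williams and Chen [Wil18, Che20]. Saha, Xu and Ye [SXY26] brought number fields into it, and Lemma 2.3(b) is a three-factor analogue of their Lemma 3.1. Our proof follows the pattern of number-field codes [Len86] and Chudnovsky multiplication [CC88], which also gives the converse encoding (a).

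## B Proofs of Sections 2 and 3

### B.1 Proof of Lemma 2.1

Define
$$\bar\xi_i=\sum_jf_{ij}\xi_j,\qquad \bar k_i=\sum_jf_{ij}k_j,\qquad N_i=\sum_jf_{ij}\xi_jk_j^\top,\qquad e_i=W_V^\top\bar\xi_i-y_i .$$
Differentiating the softmax gives $\partial\mathcal L/\partial z_{ij}=f_{ij}\,e_i^\top W_V^\top(\xi_j-\bar\xi_i)$. So the gradient with respect to the product $W_QW_K^\top$ is
$$G=\sum_ix_i\,e_i^\top W_V^\top(N_i-\bar\xi_i\bar k_i^\top).$$
The gradients $G_\mu$ with respect to $W_\mu$ are $G_Q=GW_K$, $G_K=G^\top W_Q$ and $G_V=\sum_i\bar\xi_ie_i^\top$. Finally, $\partial\mathcal L/\partial A_\mu=B_\mu^\top G_\mu$ and $\partial\mathcal L/\partial B_\mu=G_\mu A_\mu^\top$.

Every entry of $\bar\xi_i,\bar k_i,N_i$ equals $(fw)_i$ for some $w\in\mathcal W$. The ratio $(Hw)_i/(H\mathbf 1)_i$ approximates it within $4L^{-b'}\|w\|_\infty$. The formulas above are polynomials of constant degree, with $L^{O(1)}$ terms, in numbers of magnitude $L^{O(b)}$. Hence a large constant $b'$ suffices. Evaluating them takes $Ld^{O(1)}$ operations. ∎

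### B.2 Proof of Lemma 2.3

We use two classical facts.

1. There are a prime $p$ and a constant $D_0$ such that, for every power of two $n\ge2$, some totally real number field of degree $n$ has discriminant at most $D_0^n$ and has $p$ completely split. These fields are layers of an infinite unramified $2$-tower over a real quadratic field, split at $p$ and at infinity. Such towers exist by the Golod–Shafarevich theorem; see [TV02].
2. The covering radius of a lattice in $\mathbb R^n$, times the length of a shortest nonzero dual vector, is at most $n$ [Ban93].

Fix such a field, with ring of integers $\mathcal O$ and real embeddings $\iota$. For a prime $\mathfrak p$ above $p$ and a power $q$ of $p$, complete splitting gives
$$\mathcal O/\mathfrak p^h\cong\mathbb Z/p^h,\qquad \mathcal O/q\mathcal O\cong(\mathbb Z/q)^n .$$
For a nonzero ideal $\mathfrak a$, write $|\mathfrak a|=N(\mathfrak a)^{1/n}$.

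**Claim.** Let $k\in\{2,3\}$ and $|\mathfrak b|>(2k\ell D_0^2|\mathfrak a|^2)^{k/2}$. There is a map $\psi:\mathcal O/\mathfrak a\to\mathcal O/\mathfrak b$ such that $\sum_{l\le\ell}\prod_{h\le k}\psi(x_{lh})$ determines $\sum_{l\le\ell}\prod_{h\le k}x_{lh}$.

*Proof.* Embed $\mathfrak a$ as a lattice in $\mathbb R^n$ by the maps $\iota$. Its dual is $\mathfrak a^{-1}\mathfrak d^{-1}$, where $\mathfrak d$ is the different. By AM–GM applied to the norm, nonzero dual vectors have length at least $\sqrt n/(D_0|\mathfrak a|)$. So each class $x\in\mathcal O/\mathfrak a$ has a lift $\hat x\in\mathcal O$ with $\sum_\iota\iota(\hat x)^2\le nD_0^2|\mathfrak a|^2$. Set $\psi(x)=\hat x\bmod\mathfrak b$.

Suppose two inputs give the same sum modulo $\mathfrak b$. The difference $\zeta$ of their lifted sums lies in $\mathfrak b$. It involves $2k\ell$ lifts, and $|\iota(\zeta)|\le\big(\sum_{\hat x}\iota(\hat x)^2\big)^{k/2}$, where the sum runs over those lifts. By AM–GM,
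$$|N(\zeta)|^{1/n}\le(2k\ell D_0^2|\mathfrak a|^2)^{k/2}<|\mathfrak b| .$$
Hence $\zeta=0$, and the two original sums agree modulo $\mathfrak a$. ∎

**Part (a).** Let $n$ be the least power of two with $2^n>2\ell W^2$. Apply the claim with $k=2$, $\mathfrak a=\mathfrak p^n$ and $\mathfrak b=q\mathcal O$, where $q$ is the least power of $p$ above $4\ell D_0^2p^2$.

The residue modulo $p^n$ determines $\sum_la_la'_l$. That residue is determined by $n$ inner products over $\mathbb Z/q$. Writing their entries in binary, each of these is determined by $\lceil\log_2q\rceil^2$ Boolean inner products. This gives maps with $m=O(\log^3\ell\cdot\log W)$.

To make the maps efficient, first reduce the inputs modulo the smallest primes whose product exceeds $2\ell W^2$. These primes have size $O(\log(\ell W))$, and their logarithms sum to $O(\log\ell\cdot\log W)$. The inner products of the residues determine the original one. Apply this reduction twice. The remaining ranges have size $O_\ell(1+\log\log W)$, so exhaustive search finds their maps and decoding tables in $W^{o(1)}$ time. The total length is $O(\log^5\ell\cdot\log W)$.

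**Part (b).** First consider strings of length $m'\ge2$, and take a power of two $n\in[m',2m']$. Let $q$ be the least power of $p$ above $\ell$, and view the strings as elements of $(\mathbb Z/q)^n$. Apply the claim with $k=3$, $\mathfrak a=q\mathcal O$ and $\mathfrak b=\mathfrak p^{hn}$, where $p^h=\ell^{O(1)}$ is large enough. This gives a valid map with values in $[0,\ell^{c'm'}]$, for an absolute constant $c'\ge1$.

For $m'=\lceil\frac12\log_2m\rceil$, exhaustive search finds such a map and its decoder in $2^{o(m)}$ time. Its sums of triple products are at most $Q=\ell^{3c'm'+1}$, and $m^{3/2}\le Q\le m^{O_\ell(1)}$. Cut a string of length $m$ into $\lceil m/m'\rceil$ pieces, and assign them distinct primes in $(Q,2Q]$. Let $\varphi$ be the least nonnegative integer congruent to each piece's code modulo that piece's prime. Reducing a sum modulo each prime recovers the sum for that piece. Finally, $\varphi\le(2Q)^{\lceil m/m'\rceil}\le\ell^{cm}$. ∎

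### B.3 Proof of Lemma 3.1

On $[-R',R']$, the Taylor remainder is at most $e^{R'}R'^{\,g+1}/(g+1)!\le e^{-R'}L^{-C}$. This gives the relative error. For every $a\ge1$, the inequality $k!\ge(k/e)^k$ shows that
$$g\le e^{a+1}R'+(C/a)\log L+1 .$$

The number of terms is $\binom{\rho+g}{\rho}\le e^{h(g)}$, where
$$h(y)=\rho\log(1+y/\rho)+y\log(1+\rho/y).$$
The function $h$ is increasing and concave, with $h(0)=0$ and $h(y)\le2\sqrt{\rho y}$.

Assume $\gamma\le C$. If $R'\ge\rho$, then $\rho\le2\gamma\log L$, so $h(R')\le3\gamma\log L$. If $R'<\rho$, then $R'\le2\gamma\log L$. In both cases $h(R')\le3\sqrt{C\gamma}\log L$. Concavity now gives
$$h(g)\le\big(3e^{a+1}\sqrt{C\gamma}+2C/\sqrt a+o(1)\big)\log L .$$
Choose $a$ large and then $\gamma$ small. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

**Estimating the inner products.** Sample $\sqrt\ell$ positions in each block, independently and with replacement. Let $\hat I_a(i,j)$ be $\sqrt\ell$ times the inner product on the sampled positions of block $a$.

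Fix a pair $(i,j)$. The estimate $\hat I_a$ lies in $\{0,\dots,\ell\}$, has mean $I_a$, and has standard deviation at most $\ell^{3/4}/2$. Put $g=m\ell^{3/4}$ and $\delta_0=\ell^{-11/8}/2$. Hoeffding's inequality over the blocks gives
$$\Pr\big[\|\hat I-I\|_1>g\big]\le e^{-m/(2\sqrt\ell)}\le L^{-\delta_0}.\tag{C.1}$$

**Interpolating near the estimate.** For each grid point $\hat I$, we build a polynomial $P_{\hat I}$ of degree at most $6g$. It will agree with $\Phi$ at all grid points within $\ell_1$-distance $3g$ of $\hat I$.

For such a point $I^*$, write $I^*_a-\hat I_a=\epsilon_at_a$ with $\epsilon_a=\pm1$ and $t_a\ge0$. Define
$$Q_{I^*}(I)=\prod_{a=1}^m\binom{\epsilon_a(I_a-\hat I_a)+t_a}{2t_a}.$$
This polynomial has degree at most $6g$, and $Q_{I^*}(I^*)=1$. Any other grid point $I$ no farther from $\hat I$ has a coordinate with $I_a\ne I_a^*$ and $|I_a-\hat I_a|\le t_a$. The corresponding factor vanishes.

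We can therefore solve for $P_{\hat I}$ as an integer combination of the $Q_{I^*}$, one distance layer at a time. There are $O(\log L)$ layers. On the grid, $Q_{I^*}$ takes integer values of magnitude at most $4^{m\ell}=L^{O(1)}$. So the numbers grow by $O(\log^2L)$ bits. Tabulate $P_{\hat I}(I)$ for all grid points $\hat I$ and $I$.

**The low-rank part.** Group the rows, and the columns, by their sampled bits. This gives at most $4^{m\sqrt\ell}$ rectangles, and $\hat I$ is constant on each.

On one rectangle, $P_{\hat I}(I(i,j))$ is a multilinear polynomial of degree at most $6g$ in the bits of $\mathbf x_i\odot\mathbf y_j$. Möbius inversion of the table gives its coefficients. Each monomial, restricted to the rectangle, has rank at most one. We thus obtain $(UV^\top)_{ij}=P_{\hat I(i,j)}(I(i,j))$.

The number of columns, and the cost of all tables and coefficients, are at most $\exp(O(m\ell^{3/4}\log\ell))$. This is at most $L^\eta$ for large $\ell$.

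**The sparse part.** Draw $\lceil\log L\rceil$ further independent estimates $\hat I'$. For each one, list the pairs with $\|\hat I-\hat I'\|_1>2g$. To do so, group rows and columns by their bits in both samples, and test each rectangle once. This takes $\widetilde O(L)$ time plus the length of the list.

At each listed pair, set $S_{ij}=\Phi(I)-P_{\hat I}(I)$ by table lookup. Set $S_{ij}=0$ elsewhere. A pair is listed only if some estimate has error above $g$. By (C.1), the expected total length of the lists is $\widetilde O(L^{2-\delta_0})$.

With probability $1-L^{-\omega(1)}$, every pair has at least one further estimate with error at most $g$. Every unlisted pair then satisfies $\|\hat I-I\|_1\le3g$, where the interpolation is exact. ∎

### C.2 Proof of Lemma 4.2

**Sampled cones.** Let $h_1,\dots,h_N\in\mathbb Z^n$, and sample $D$ indices uniformly and independently. Add $n$ extra indices that stand for the unit vectors. For a tuple $J$ of $n-1$ sampled or extra indices, define $\nu_J$ by
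$$\langle h,\nu_J\rangle=\det(h,h_{J_1},\dots,h_{J_{n-1}}).$$
A *cone* is a list of at most $n$ signed tuples $\pm J$, and its *rays* are the vectors $\pm\nu_J$. There are $D^{O(1)}$ cones. A vector *crosses* a cone if it has positive inner product with one ray and negative inner product with another. We need two properties.

(i) For any vector $p$, we can find in $D^{O(1)}$ operations a cone that no sampled vector crosses, such that $p$ is a strictly positive combination of its rays.

For each sampled or unit vector $h$, impose $\langle h,\cdot\rangle\ge0$ if $\langle h,p\rangle\ge0$, and impose $\langle h,\cdot\rangle\le0$ otherwise. This defines a pointed polyhedral cone containing $p$. Each of its extreme rays is spanned by some $\pm\nu_J$. By Carathéodory's theorem, $p$ is a strictly positive combination of linearly independent extreme rays, using none if $p=0$. Exhaustive search finds a suitable list.

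Call this list *the cone of $p$*. If $h$ does not cross it, the signs of $h$ on its rays determine the sign of $\langle h,p\rangle$.

(ii) With probability at least $1-N^{-3}$, every cone that no sampled vector crosses is crossed by only $O(N\log N/D)$ of the $h_j$.

Indeed, only $N^{O(1)}$ cones can be formed from all the indices. If more than $KN\log N/D$ vectors cross one of them, the sample misses all these vectors with probability at most $N^{-K}$. Take $K$ large and use a union bound.

**First level.** Write $h_j^{it}=(s_{ij},v_{jt})$, and draw one sample of $D$ indices $j$. For each $(i,t)$, let $\sigma_{it}$ be the cone of $p_{it}$ for the family $(h^{it}_j)_j$. Call the triple $(i,j,t)$ *crossing* if $h_j^{it}$ crosses $\sigma_{it}$. By (ii), the expected number of crossing triples is $\widetilde O(N^3/D)$.

**Second level.** Fix $j$ and a first-level tuple $J$. In the determinant $\langle h_j^{it},\nu_J^{it}\rangle$, the first coordinates depend only on $i$. The other coordinates depend only on $t$. Expanding along the first coordinate gives
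$$\langle h^{it}_j,\nu^{it}_J\rangle=\langle\alpha_{jJ}(i),\beta_{jJ}(t)\rangle,\qquad\alpha_{jJ}(i),\beta_{jJ}(t)\in\mathbb Z^n .$$
Draw one independent sample of $D^n$ indices $t$. Let $\pi_{jJ}(i)$ be the cone of $\alpha_{jJ}(i)$ for the family $(\beta_{jJ}(t))_t$.

Call $(i,j,t)$ *unresolved* if $\beta_{jJ}(t)$ crosses $\pi_{jJ}(i)$ for some $J$ occurring in $\sigma_{it}$. There are $O(D^{n-1})$ tuples $J$. So by (ii), the expected number of unresolved triples is also $\widetilde O(N^3/D)$.

**Summation.** A triple is *bad* if it is crossing or unresolved. Otherwise it is *in* or *out*, according to whether $\langle h_j^{it},p_{it}\rangle>0$.

For a first-level cone $\sigma$, let $\pi_\sigma(i,j)=(\pi_{jJ}(i))_{J\in\sigma}$. This takes $D^{O(1)}$ values. Among triples with $\sigma_{it}=\sigma$ and $\pi_\sigma(i,j)=\pi$, the status depends only on $(\sigma,\pi,j,t)$. Indeed, these data decide whether the triple is unresolved. If it is not, they give the sign of $h_j^{it}$ on every ray of $\sigma$, which decides the rest.

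For each of the $D^{O(1)}$ pairs $(\sigma,\pi)$, do the following.

1. Multiply the matrix with entries $a_{ij}\mathbf 1[\pi_\sigma(i,j)=\pi]$ by the matrix with entries $a'_{jt}\mathbf 1[(\sigma,\pi,j,t)\text{ is in}]$, using Strassen's algorithm. Add entry $(i,t)$ to the answer whenever $\sigma_{it}=\sigma$.
2. Form a tripartite graph. Join $i$ to $t$ if $\sigma_{it}=\sigma$. Join $i$ to $j$ if $\pi_\sigma(i,j)=\pi$. Join $j$ to $t$ if $(\sigma,\pi,j,t)$ is bad. List its triangles by Fact 2.2, and add their terms directly.

Each triple belongs to exactly one pair $(\sigma,\pi)$, and the listed triangles are exactly the bad triples. So the output is exact. The expected time is
$$\widetilde O\big(D^{O(1)}N^{2.9994}+N^3/D\big).$$
Take $D$ to be a small positive power of $N$. ∎

### C.3 Proof of Theorem 4.1

By splitting the batch, we may assume $\tau\le1$. Put $\eta=\tau/100$. We choose constants $a$, $\ell$ and $r_0\ge\ell$, in this order.

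**Case $r\ge r_0$.** Let $q=\lceil a(1+\Gamma)\rceil$. Round $qu_i$ and $qv_j$ toward zero, obtaining integer vectors $\bar u_i$ and $\bar v_j$. Then
$$\langle u_i,v_j\rangle=\frac{\langle\bar u_i,\bar v_j\rangle}{q^2}+\Delta_{ij},\qquad\Delta_{ij}=\Big\langle u_i-\frac{\bar u_i}q,\,v_j\Big\rangle+\Big\langle\frac{\bar u_i}q,\,v_j-\frac{\bar v_j}q\Big\rangle .$$
The residual $\Delta_{ij}$ is an inner product in dimension $4r$, of magnitude at most $4r/a$. Choose $a$ large enough for Lemma 3.1 to apply. We get a matrix $E'_{ij}=P_g(\Delta_{ij})$ of rank at most $L^\eta$ that approximates $e^{\Delta_{ij}}$ with relative error $L^{-b'-2}$. Here $g=O(\log L)$, so each entry takes polylogarithmic time.

The entries of $\bar u_i,\bar v_j$ are bounded by some $W\ge2$ with $r\log W=O_{a,C}(\log L)$. Cut these vectors into $\lceil2r/\ell\rceil\le3r/\ell$ groups of $\ell$ coordinates, and apply Lemma 2.3(a) to each group. Then $\langle\bar u_i,\bar v_j\rangle$ is determined by
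$$O_{a,C}\big(\ell^{-1}\log^5\ell\cdot\log L\big)$$
Boolean inner products of length $\ell$. Choose $\ell$ large enough that this number is at most $\ell^{-7/8}\log L$ and Lemma 4.1 applies. Pad with zero blocks.

Let $\Phi$ decode the integer inner product, divide it by $q^2$, clip to $[-R,R]$, and exponentiate with relative error $L^{-b'-2}$. Clipping never affects a value that occurs. After a common scaling, the values of $\Phi$ are integers of $O(R+\log L)$ bits.

Lemma 4.1 writes $(\Phi(I(i,j)))_{ij}$ as a low-rank matrix plus a sparse one. Undo the scaling and multiply entrywise by $E'$. The result $E=UV^\top+S$ satisfies the hypothesis of Lemma 2.2. The factors have at most $L^{2\eta}$ columns, and $S$ has $\widetilde O(L^{2-\delta_0})$ nonzero entries in expectation.

Put $\theta=\min(\eta,\delta_0)$, and choose $r_0\ge\max(\ell,10C/\theta)$. Then $\Gamma^2\le e^{\kappa/r}\le L^{\theta/10}$. So all numbers have $L^{\theta/10+o(1)}$ bits, and each arithmetic operation or exponential costs at most $L^{\theta/2}$.

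Now evaluate (2.1) for all adapters.

- Building $M$ takes $L^{2+\theta/2+o(1)}$ time, once.
- The low-rank terms need $L^{2\eta+o(1)}$ products of shape $L\times L\times T$. Strassen's algorithm on $T\times T$ blocks performs each in $O(TL^{2-0.19\tau})$ operations.
- The sparse terms take expected time $L^{2-\delta_0/2+o(1)}$ per adapter.

Since $2\eta+\theta/2<0.19\tau$, the total is $TL^{2-\Omega(1)}$. Lemma 2.1 gives the gradients.

**Case $r<r_0$.** Write $z_{ijt}=s_{ij}+\langle u_{it},v_{jt}\rangle$ for the scores of adapter $t$. For any thresholds $\vartheta_{it}$,
$$z_{ijt}>\vartheta_{it}\iff\big\langle(s_{ij},v_{jt},1),\,(1,u_{it},-\vartheta_{it})\big\rangle>0 .$$
Scale to integers, and cut the queries and keys into blocks of size $T$. Lemma 4.2, with $n=2r+2$, then computes any sum with this mask for all $(i,t)$ in expected time $O(L^2T^{1-\delta_1})$.

First use unit weights and $O(\log L)$ rounds of binary search to find all $\mu_{it}=\lceil\max_jz_{ijt}\rceil$. Let $\Lambda=\lceil(b'+2)\log L\rceil$. Let $P$ be a Taylor polynomial of degree $O(\log L)$ that is within $e^{-\Lambda}$ of the exponential on $[-\Lambda,0]$. Define
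$$H^{t}_{ij}=\mathbf 1[z_{ijt}>\mu_{it}-\Lambda]\;P(z_{ijt}-\mu_{it}).$$
Each entry is within $e^{-\Lambda}$ of $e^{z_{ijt}-\mu_{it}}$. These exponentials have row sums at least $1/e$, so $H^t$ is a proxy.

Expand $P(z_{ijt}-\mu_{it})$ into monomials $s_{ij}^k\,v_{jt}^\alpha$. There are $(\log L)^{O(r_0)}$ of them, and their coefficients depend only on $(i,t)$. For each monomial and each $w\in\mathcal W$, compute the masked sum with $a_{ij}=s_{ij}^k$ and $a'_{jt}=v_{jt}^\alpha w_j$. These $L^{o(1)}$ masked sums give every $H^tw$, and Lemma 2.1 gives the gradients.

Take $\delta$ smaller than the savings in the first case and in the finitely many ranks of the second. ∎

## D Proof of Theorem 5.1

Suppose such an algorithm exists, where we may assume $\delta<1$. Take a 3-OV instance with sets of size $n$ and dimension $\lceil c_0\log n\rceil$. Set $L=\lceil n^{1/(\tau+1)}\rceil$, so that $L,T\le n$. The dimension is at most $c_1\log L$, where $c_1$ depends on $c_0$ and $\tau$.

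**Parameters.** Let $\beta=\log(1+\Gamma^2)$. Both $r$ and $\beta$ are $O(\log L)$, and $r\beta=\omega(\log L)$. So both tend to infinity. Put
$$m=\Big\lceil\sqrt{\beta\cdot\max\{1,(\log L)/r\}}\,\Big\rceil .$$
Then $m\to\infty$, $m=o(\beta)$ and $(\log L)/m=o(r)$. Let $\ell$ be a constant, chosen below. Pad each vector with zeros and cut it into $h=\lceil c_1\log L/(\ell m)\rceil=o(r)$ blocks. Each block consists of $\ell$ strings of length $m$.

**Compression.** Take $\varphi$ from Lemma 2.3(b). Let $\mathcal V$ be the set of integers in $[0,\ell^{3cm+1}]$ that decode to the zero vector. For $\nu\in\mathcal V^h$, define the nonnegative integer
$$Z_\nu(\mathbf x,\mathbf y,\mathbf z)=\sum_{a=1}^h\Big(\sum_{l=1}^\ell\varphi(\mathbf x^{a,l})\varphi(\mathbf y^{a,l})\varphi(\mathbf z^{a,l})-\nu_a\Big)^2 .$$
A triple is orthogonal exactly when $Z_\nu=0$ for some $\nu$. Moreover,
$$|\mathcal V|^h\le\ell^{4cmh}\le L^{4cc_1(\log\ell)/\ell+o(1)} .$$
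Choose $\ell$ so that this is at most $L^{\delta/2}$.

Regard $-\nu_a$ as a further product $1\cdot1\cdot(-\nu_a)$, and expand the squares. This writes
$$Z_\nu=\sum_{k=1}^{r}\tilde x_k\tilde y_k\tilde z_k,$$
using $h(\ell+1)^2\le r$ coordinates and padding with zeros. Here $\tilde x$ depends only on $\mathbf x$, $\tilde y$ only on $\mathbf y$, and $\tilde z$ only on $(\mathbf z,\nu)$. All entries have magnitude $e^{O_\ell(m)}=e^{o(\beta)}$. Order the coordinates so that $\tilde x_1=\tilde y_1=1$.

**The frozen head.** Split the first set into groups of size $L$ and the second into groups of size $L-1$, repeating vectors if needed. For each pair of groups, build the following head in dimension $d=r+1$. Let $\mathbf e$ denote the first unit vector.

- The queries are the vectors $(\tilde x,0)$, and every label is $-\mathbf e$.
- There are $L-1$ keys $(\tilde y,0)$, each with value input $\mathbf e$.
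- There is one extra key, equal to zero, with value input zero.
- The weights are $W_K^\star=W_V^\star=I$ and $W_Q^\star=-\Lambda\mathbf e\mathbf e^\top$, where $\Lambda=\lceil10\log L\rceil$.

**The adapters.** For a vector $\mathbf z$, a choice of $\nu$ and a number $\lambda\in[1,5]$, set
$$B_Q=[I_r,0]^\top,\qquad A_Q=-\lambda\,[\operatorname{diag}(\tilde z),0].$$
Set the other factors to zero. The amplitude is $e^{o(\beta)}\le\Gamma$. The ordinary keys have scores $-\Lambda-\lambda Z_{ij}$, where $Z_{ij}$ is the corresponding value of $Z_\nu$. The extra key has score $0$.

**Reading the gradient.** Let $F_i=\sum_{j<L}e^{-\lambda Z_{ij}}\le L$ and $F(\lambda)=\sum_iF_i$. Row $i$ puts total weight
$$p_i=\frac{e^{-\Lambda}F_i}{1+e^{-\Lambda}F_i}$$
on the ordinary keys, and $\mathcal L=\frac12\sum_i(1+p_i)^2$. Increasing $(A_Q)_{11}$ raises all ordinary scores at unit rate. Hence
$$e^\Lambda\frac{\partial\mathcal L}{\partial(A_Q)_{11}}=e^\Lambda\sum_i(1+p_i)\,p_i(1-p_i)=F(\lambda)+O(L^{-7}).$$
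Rounding $\lambda$ to the input precision changes $F$ by $O(L^{-15})$, because $Ze^{-\lambda Z}\le1$. So a gradient with error $L^{-17}$ gives $F(\lambda)$ within $O(L^{-7})$.

**Counting zeros.** Let $k=\lceil\log_2L\rceil+2$. For $a=0,\dots,k$, put $t_a=(k+a)/(100k)$ and $\lambda_a=-\log t_a\in[1,5]$. The Lagrange weights for extrapolating from the nodes $t_a$ to $0$ satisfy
$$\gamma_a=\prod_{a'\ne a}\frac{k+a'}{a'-a},\qquad\sum_a|\gamma_a|\le\frac{(4k)^k}{k!}\le(4e)^k=O(L^4).$$
For integers $0\le Z\le k$, we have $\sum_a\gamma_at_a^Z=\mathbf 1[Z=0]$. For $Z>k$, this sum has magnitude at most $(4e/50)^k\le4^{-k}\le1/(16L^2)$.

Our estimate of $\sum_a\gamma_aF(\lambda_a)$ is therefore within $1/16+o(1)$ of the number of pairs with $Z_{ij}=0$. Running over all pairs of groups, all $\mathbf z$ and all $\nu$ decides the instance.

**Running time.** There are $O(n^2/L^2)$ heads. Each has at most $\widetilde O(nL^{\delta/2})$ adapters, which we process in batches of $T\le n$. Repeat each call $O(\log n)$ times and take medians. The total time is
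$$\widetilde O\Big(\frac{n^2}{L^2}\cdot nL^{\delta/2}\cdot L^{2-\delta}\Big)=\widetilde O\big(n^{3-\delta/(2\tau+2)}\big).$$
The exponent does not depend on $c_0$, which contradicts Hypothesis 1. ∎

**Proof of Remark 5.1.** Given two sets of size $n$, take $L=n+1$ and let $\mathbf z$ be the all-ones vector. Run the compression with $\Theta(\log L)$ coordinates and amplitude $L$. Add the diagonal matrix $B_QA_Q$ above to $W_Q^\star$, and use instead the rank-one adapter $B_Q=\mathbf e$, $A_Q=0$. Its amplitude is $1$, and the derivative in $(A_Q)_{11}$ is unchanged. Thus $\widetilde O(L^{\delta/2})$ single gradients decide OV. If each took $O(L^{2-\delta})$ time, OV would take $\widetilde O(n^{2-\delta/2})$ time in every logarithmic dimension. ∎
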